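# Near onset, theta-gamma coupling in a mean field model typically links distant regions through clusters at every combination frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Two delay-coupled modules of excitatory and inhibitory quadratic integrate-and-fire neurons can generate theta-gamma cross-frequency coupling (CFC) as a beat between two gamma frequencies $f_1$ and $f_2$. Simulations by Akao et al. show two clusters of neurons with equal firing rates in each excitatory population, each covarying with a partner in the other region. Here we ask which clusters the infinite network contains, and whether all of them have partners. We study the mean field equations near a nondegenerate double Hopf point that produces a stable torus and whose modes involve both regions. The synaptic weights, the excitability parameters and the delay are allowed to vary. We prove that, in a fraction of the networks in the CFC region that tends to one at onset, all four populations contain a cluster at every positive rate $k_1f_1+k_2f_2$ with integer $k_1,k_2$. The firing rate is then a devil's staircase in the input current, and the two regions have identical step heights. One step lies at the theta frequency $f_2-f_1$. We also obtain the leading-order size and firing phase of each cluster, and the spike count correlation between partners, which has a generally nonzero limit as the rhythm vanishes.

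## I. Introduction

The modulation of gamma oscillations at theta frequency is a candidate mechanism for communication between brain regions [1]. For quadratic integrate-and-fire (QIF) neurons, exact mean field equations [2,3] allow such rhythms to be studied together with the underlying spikes.

Akao et al. [4] applied this approach to two excitatory-inhibitory modules joined by delayed excitation. They found CFC on a torus that emerges from a double Hopf point. Each excitatory population contained two clusters, firing at about 40 and 50 Hz. Clusters with the same rate were correlated across regions, while the two clusters of one population were nearly uncorrelated. This leaves open whether there are further clusters, and whether the two regions must have the same ones.

A QIF neuron is equivalent to a linear second-order equation [5], and its clusters are the spectral gaps of that equation. The gap labelling theorem [6] therefore restricts their rates to the values $k_1f_1+k_2f_2$. It does not say which values occur. There are two-frequency inputs, the two-gap potentials, that produce exactly two clusters [7].

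Eliasson [8] proved that a generic small analytic input has dense gaps. The closest result to ours is that of Puig and Simó [9], building on Ref. [10], who proved that it has all its gaps. These theorems and later genericity results [11,12] perturb the input in a function space. All gaps are also known to be open for special prescribed potentials, such as the noncritical almost Mathieu potential [13]. Neither kind of result applies to a network. Its input is generated by the neurons themselves, has no closed form, and depends on finitely many parameters, while infinitely many gaps must be opened.

Here we show that a network near onset nevertheless typically opens every gap in every population. We follow the strategy of Refs. [9,10], which is to open each gap at small amplitude and continue analytically. Two further ingredients are needed. One is a proof that the network does not cancel the leading coefficient of any gap. The other is a family of tori of the delay equations that is analytic in the amplitudes. For quasiperiodic tori near a double Hopf point of another delay equation, see Ref. [14].

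We first introduce the model and the assumptions. We then state the results and give the two central arguments. The remaining derivations are in the appendices.

## II. Methods

### A. Spiking populations and mean field equations

There are four populations $X\in\{E_1,I_1,E_2,I_2\}$. Each receives input from both populations $Y$ of its own module, with delay $\tau_{XY}=0$, and from the other excitatory population, with delay $\tau_{XY}=\tau$. After completing the square, a neuron of Ref. [4] obeys

$$\dot V=a_X(V-\bar V_X)^2-\sum_Y g_{XY}(V-V_Y^{syn})+I. \tag{1}$$

It fires at $V=+\infty$ and is reset to $-\infty$. The currents $I$ have a Lorentzian distribution with center $\bar I_X$ and half-width $\Delta_X$. Put

$$G_X=\sum_Yg_{XY},\qquad Q_X=a_X\sum_Yg_{XY}(V_Y^{syn}-\bar V_X)-\tfrac14G_X^2-\tfrac12\dot G_X .$$

Let $r_X$ be the population rate, $v_X$ the mean voltage, and $w_X=a_X(v_X-\bar V_X)-G_X/2$. The mean field equations are

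$$\begin{aligned}
\dot r_X&=2w_Xr_X+a_X\Delta_X/\pi,\\
\dot w_X&=w_X^2-\pi^2r_X^2+a_X\bar I_X+Q_X,\\
\dot g_{XY}&=-\sigma_Yg_{XY}+J_{XY}\,r_Y(t-\tau_{XY}).
\end{aligned}\tag{2}$$

We take Eqs. (1) and (2) as the definition of the infinite network. The constants $a_X>0$, $\sigma_Y>0$ and $V_Y^{syn}$ are fixed, for example at the values in Ref. [4]. A *network* is a choice of the other 25 parameters: $J_{XY}>0$, $\Delta_X>0$, $\bar I_X$, $\bar V_X$ and $\tau>0$.

### B. Clusters as spectral gaps

A *CFC state* is a solution that is an analytic function of two phases $\phi\in\mathbb T^2$, with $\dot\phi=\omega=2\pi f$ and $\omega_1/\omega_2$ irrational. For $l\in\mathbb Z^2$ write $|l|=|l_1|+|l_2|$. We call $\omega$ Diophantine if $|l\cdot\omega|\ge c|l|^{-2}$ for some $c>0$ and all $l\ne0$. Almost every $\omega$ is Diophantine. We write $\partial_\omega=\omega\cdot\partial_\phi$, and $\langle\cdot\rangle$ for the mean over $\mathbb T^2$. The algebra $\mathcal A_\varrho$ has norm $\|F\|=\sum_l|\hat F(l)|e^{\varrho|l|}$.

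The substitution $a_X(V-\bar V_X)-G_X/2=-\dot\psi/\psi$ turns Eq. (1) into

$$\ddot\psi+(a_XI+Q_X)\psi=0. \tag{3}$$

Spikes are the zeros of $\psi$. We use two known facts.

**(F1)** [6] The firing rate $\nu_X(I)$ exists and is independent of initial conditions. It is continuous and nondecreasing, with range $[0,\infty)$. It is locally constant exactly off the spectrum of Eq. (3), and there it equals $k\cdot f$ for some $k\in\mathbb Z^2$.

For $k\cdot f>0$, the *cluster* $\mathcal C_k^X$ is the interior of $\{I:\nu_X(I)=k\cdot f\}$. A nonempty cluster contains a positive fraction of its population. A state *has all its clusters* if $\mathcal C_k^X$ is nonempty for every such $k$ and all four $X$.

**(F2)** [8; see also 10] Let $\omega$ be Diophantine, and let $Q_X$ be close to a constant in $\mathcal A_1$, with a threshold depending only on $\omega$. Then the spectrum is absolutely continuous. If $\nu_X(I)=k\cdot f>0$ holds at only one current, then Eq. (3) at that current has a fundamental matrix $\Phi(\omega t/2)$, with $\Phi:\mathbb T^2\to SL(2,\mathbb R)$ analytic.

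### C. Bifurcation analysis

Given an equilibrium $(r^0,w^0,g^0)$ with $r_X^0>0$, put

$$A_X=-4w_X^0,\quad B_X=4(w_X^0)^2+4\pi^2(r_X^0)^2,\quad b_X=-2a_X\bar V_X-G_X^0,\quad K_{XY}=J_{XY}r_Y^0 .$$

The numbers $p=(A,B,b,K,\tau)$ determine the equilibrium and the network explicitly. Where zero is not an eigenvalue, they are local analytic coordinates on the space of networks.

The deviations $\tilde r=r/r^0-1$, $\tilde w=w-w^0$ and $\tilde g=g-g^0$ obey

$$\begin{aligned}
\dot{\tilde r}_X&=-\tfrac12A_X\tilde r_X+2\tilde w_X(1+\tilde r_X),\\
\dot{\tilde w}_X&=-\tfrac12A_X\tilde w_X+\tilde w_X^2-\tfrac14(B_X-\tfrac14A_X^2)(2\tilde r_X+\tilde r_X^2)+q_X,\\
\dot{\tilde g}_{XY}&=-\sigma_Y\tilde g_{XY}+K_{XY}\tilde r_Y(t-\tau_{XY}),
\end{aligned}\tag{4}$$

where

$$q_X=Q_X-Q_X^0=\tfrac12\sum_Y(\kappa_{XY}\tilde g_{XY}-\dot{\tilde g}_{XY})-\tfrac14\tilde G_X^2,\qquad \kappa_{XY}=b_X+2a_XV_Y^{syn}. \tag{5}$$

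This system has the form $\dot u=L_0u+L_1u(t-\tau)+N(u,u)$ on $\mathbb R^{20}$, with $N$ symmetric and bilinear. Its coefficients are polynomial in $p$. Its characteristic matrix is $\Xi(s)=s-L_0-L_1e^{-s\tau}$. Eliminating $\tilde g$ and $\tilde w$ shows that, up to factors $s+\sigma_Y$, $\det\Xi$ equals the determinant of the $4\times4$ matrix

$$D_{XY}=P_X\delta_{XY}-K_{XY}h_{XY},\qquad P_X=s^2+A_Xs+B_X,\qquad h_{XY}=\frac{\kappa_{XY}-s}{s+\sigma_Y}e^{-s\tau_{XY}} .$$

We assume the following at a network $p_*$.

**(H1)** There are simple roots $\pm i\omega_1,\pm i\omega_2$, with $0<\omega_1<\omega_2$ and $\omega_2/\omega_1\neq2,3$. All other roots have negative real part.

**(H2)** In the normal form $\dot z_j=z_j(\lambda_j+\sum_mc_{jm}|z_m|^2)$, the matrix $M=\operatorname{Re}c$ has $M_{11}<0$, $M_{22}<0$ and $\det M>0$.

**(H3)** For $X=E_1$ and $X=E_2$, deleting row and column $X$ from $D(i\omega_j)$ leaves an invertible matrix for $j=1,2$. Also $\kappa_{XX}\ne-\sigma_X$.

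Conditions (H1) and (H2) describe a double Hopf point with a stable torus [15]. The first part of (H3) says that removing either excitatory population destroys both critical modes. Appendix D shows that such networks exist for any delay and any frequencies allowed by (H1).

Let $X$ be $E_1$ or $E_2$, and let $K$ be the weight onto $X$ from its local inhibitory population. Put $\mu=(A_X,B_X,K_{XX},K)$. Let $y$ collect the other 21 coordinates, with the long-range weight onto $X$ recorded as its ratio to $K$. Expansion along row $X$ gives

$$\det D=m(s)\,[s^2+A_Xs+B_X-K_{XX}h_{XX}(s)]+K\,n(s),$$

where $m$ is the minor in (H3), and $m,n$ do not depend on $\mu$. The four equations $\det D(\pm i\omega_j)=0$ are thus linear in $\mu$.

At a solution with $K\neq0$ that satisfies (H3) for this $X$, these equations express $n$ through the other terms. Their matrix is then equivalent to that of the functions $1,s,s^2,(s+\sigma_X)^{-1}$ at four distinct points. It is invertible, because multiplication by $s+\sigma_X$ gives a basis of the cubic polynomials.

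Near $p_*$, the double Hopf points therefore form a manifold $\mathcal H$, given by $\mu=\mu(\omega,y)$, a quotient of entire functions. Moreover $\mu\mapsto(\lambda_1,\lambda_2)\in\mathbb C^2$ is a local diffeomorphism, since $\partial_\mu\lambda_j=-\partial_\mu\det D/\partial_s\det D$. Writing $\lambda=\lambda'+i\lambda''$, we may use $(\lambda',\lambda'',y)$ as coordinates. Unless stated otherwise we take $X=E_2$ here.

## III. Results

### A. Every combination frequency has a cluster in both regions

The normal form has a stable torus for $\lambda'$ in the open sector $-M(0,\infty)^2$. Fix a closed sector $\mathcal K$ of positive angle that lies inside it, apart from the vertex. For a sufficiently small open ball $\mathcal B$ around the value of $(\lambda'',y)$ at $p_*$, put

$$\mathcal W_\delta=\{\lambda'\in\mathcal K,\ 0<|\lambda'|<\delta,\ (\lambda'',y)\in\mathcal B\}.$$

**Theorem 1.** *Assume (H1)–(H3). The fraction of networks in $\mathcal W_\delta$, in Lebesgue measure, that have an attracting CFC state with all its clusters tends to 1 as $\delta\to0$.*

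In such a state, every cluster has a partner with exactly the same rate in each other population. The values $k\cdot f$ are dense, so by (F1) every interval of currents on which neurons fire meets a cluster.

### B. Cluster sizes and long-range spike correlations

At a point of $\mathcal H$, let $u_{\pm e_j}$ be the null vector of $\Xi(\pm i\omega_j)$ with $\tilde r_{E_2}=1$. We use the same normalization in (H2). Write $l\prec k$ if $|l|+|k-l|=|k|$ and $l\neq0,k$. Define

$$u_k=\Xi(ik\cdot\omega)^{-1}\sum_{l\prec k}N(u_l,u_{k-l})\qquad(|k|\ge2). \tag{6}$$

Let $g_{XY,k}$ be the conductance components of $u_k$, and $G_{X,k}$ their sum over $Y$. Put

$$q_k^X=\tfrac12\sum_Y(\kappa_{XY}-ik\cdot\omega)g_{XY,k}-\tfrac14\sum_{l\prec k}G_{X,l}G_{X,k-l},$$

$$\Gamma_k^X=\sum\frac{\prod_{i=1}^{n}q^X_{l_i-l_{i-1}}}{\prod_{i=1}^{n-1}(l_i\cdot\omega)\big((l_i-k)\cdot\omega\big)} . \tag{7}$$

The sum runs over all chains $0=l_0,l_1,\dots,l_n=k$ with nonzero steps whose lengths add up to $|k|$. We call the point *typical* if $\omega$ is Diophantine and $\Gamma_k^X\ne0$ for all $k\neq0$ and all $X$.

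For amplitudes $\varepsilon_1,\varepsilon_2$ write $\varepsilon=|\varepsilon_1|+|\varepsilon_2|$ and $\varepsilon^{[k]}=\varepsilon_1^{|k_1|}\varepsilon_2^{|k_2|}$.

**Theorem 2.** *Assume (H1)–(H3). Almost every point of $\mathcal H$ near $p_*$ is typical. Fix a typical point, and restrict $\varepsilon_1/\varepsilon_2$ to a compact interval in $(0,\infty)$. For all small positive amplitudes there is an analytic family of networks, with the same $y$, carrying CFC states of frequency $\omega$,*

$$u=\sum_j\varepsilon_j(u_{e_j}e^{i\phi_j}+c.c.)+O(\varepsilon^2),\qquad \lambda_j=i\omega_j-\sum_mc_{jm}\varepsilon_m^2+O(\varepsilon^4). \tag{8}$$

*They have the following properties.*

*(a) On each ray of fixed $\varepsilon_1/\varepsilon_2$, all but countably many of these states have all their clusters.*

*(b) For each fixed $k$ with $k\cdot f>0$,*

$$|\mathcal C_k^X|=\frac{2}{a_X}|\Gamma_k^X|\,\varepsilon^{[k]}\,(1+O(\varepsilon)). \tag{9}$$

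*(c) Fix also a relative position $x\in(-1,1)$ in $\mathcal C_k^X$, measured linearly from its lower to its upper end. For small $\varepsilon$ and all but one initial voltage, the neuron at $x$ eventually fires once per cycle of $k\cdot\phi$, at the phase $\Theta+O(\varepsilon)$, where $\Theta=\arccos x-\arg\Gamma_k^X$.*

Table I lists some of the first clusters. For the theta cluster, Eq. (7) reads

$$\Gamma_{(-1,1)}=q_{(-1,1)}+\frac{2\,q_{(-1,0)}\,q_{(0,1)}}{\omega_1\omega_2}.$$

**Table I.** Clusters for $f_1\approx40$ Hz and $f_2\approx50$ Hz.

| Label $k$ | Rate (Hz) | Order of width |
|---|---|---|
| $(1,0)$ | 40 | $\varepsilon_1$ |
| $(0,1)$ | 50 | $\varepsilon_2$ |
| $(-1,1)$ | 10 | $\varepsilon_1\varepsilon_2$ |
| $(2,-1)$ | 30 | $\varepsilon_1^2\varepsilon_2$ |
| $(-1,2)$ | 60 | $\varepsilon_1\varepsilon_2^2$ |

Part (c) determines the correlations. Count spikes in a sliding window of length $T$, and suppose that $Tk\cdot f$ has fractional part $b\ne0$. Outside a fraction $O(\varepsilon)$ of times, the count is a constant plus the indicator of an arc covering a fraction $b$ of the cycle.

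Take two neurons with the same label, in any populations, and let $d$ be the distance from $(\Theta-\Theta')/2\pi$ to the nearest integer. Their arcs overlap in a fraction $b-\min(d,b,1-b)$ of the cycle. Their long-time correlation coefficient is therefore

$$\rho=1-\frac{\min(d,b,1-b)}{b(1-b)}+O(\varepsilon). \tag{10}$$

If the two labels are not parallel, then $(k\cdot\phi,k'\cdot\phi)$ is equidistributed on $\mathbb T^2$. In that case $\rho=O(\varepsilon)$, provided both fractional parts are nonzero.

Equation (8) is proved in Appendix A, and parts (b) and (c) in Appendix B. The next two subsections prove the rest of Theorem 2. Appendix C deduces Theorem 1.

### C. The network cancels no leading coefficient

Fix $k\ne0$ and a population $X$ of module 1. Use the coordinates $(\omega,y)$ on $\mathcal H$ attached to $E_2$. Then $\Gamma_k^X$ is a quotient of entire functions on $\mathbb C^{23}$. It is enough to find one point where all denominators and $\Gamma_k^X$ are nonzero, because the real zero set is then null. That point need not be physical. We choose one at which $X$ listens to module 2 without influencing it.

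Let $\Pi_k(\omega)$ be the sum (7) restricted to chains of unit steps, with every numerator replaced by 1. If each $\omega_j$ has the sign of $k_j$, all its terms have sign $(-1)^{|k|-1}$. So $\Pi_k$ is a nonzero rational function. Choose $0<\omega_1<\omega_2$ with irrational ratio and $\Pi_k(\omega)\neq0$.

Set $K_{XE_2}=1$ and $K_{E_2I_2}=K_{I_2E_2}=\delta$, and set all other weights to zero. Take $P_{E_1}=P_{I_1}=s^2+2s+2$, and choose $b_{E_2}$ so that $\kappa_{E_2E_2}\ne-\sigma_{E_2}$. Then

$$\det D=P_{E_1}P_{I_1}\big(P_{E_2}P_{I_2}-\delta^2h_{E_2I_2}h_{I_2E_2}\big).$$

At $\delta=0$ take $P_{I_2}=s^2+\omega_1^2$ and $P_{E_2}=s^2+\omega_2^2$. For small $\delta\ne0$, the implicit function theorem adjusts their four coefficients so that $\pm i\omega_j$ remain roots. The other roots stay in the left half-plane, so all inverses in Eq. (6) exist. At $i\omega_j$ we have $P_{E_2}P_{I_2}=\delta^2h_{E_2I_2}h_{I_2E_2}\ne0$, so the minor $m=P_{E_1}P_{I_1}P_{I_2}$ is nonzero there. By Sec. II C, this point lies on the graph of $\mu(\omega,y)$, and no denominator vanishes.

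Now vary $b_X$. This changes neither these properties nor the coefficients $g_l$ of the only conductance onto $X$. Hence $q_l^X=\tfrac12b_Xg_l$ plus a term independent of $b_X$, and $\Gamma_k^X$ is a polynomial in $b_X$. Only chains of unit steps contribute to the power $b_X^{|k|}$. Its coefficient has modulus

$$2^{-|k|}\,|g_{e_1}|^{|k_1|}\,|g_{e_2}|^{|k_2|}\,|\Pi_k(\omega)|,\qquad g_{e_j}=\frac{e^{-i\omega_j\tau}}{i\omega_j+\sigma_{E_2}} .$$

This is nonzero, so $\Gamma_k^X\neq0$ for large $b_X$.

For $X$ in module 2, exchange the modules. By (H3), both coordinate systems are valid near $p_*$, so they define the same null sets. There are countably many pairs $(k,X)$, so almost every point is typical. ∎

### D. From one cluster to all clusters at once

Equation (9) opens cluster $k$ only below an amplitude that depends on $k$. To remove this dependence we use a locking test, a special case of the counterterm theorems of Refs. [16,9]. A proof is included in Appendix B.

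**Lemma.** *Let $\omega$ be Diophantine, and let $\mathsf P\in\mathcal A_\varrho$ be small, with values in $su(1,1)$. There are an $SU(1,1)$-valued function $Z=1+O(\|\mathsf P\|)$ in $\mathcal A_{\varrho/2}$ and a constant*

$$\mathsf P_0=\begin{pmatrix}-i\alpha&\bar\beta\\ \beta&i\alpha\end{pmatrix}=\langle\mathsf P\rangle+O(\|\mathsf P\|^2),$$

*both analytic in $\mathsf P$, such that $\partial_\omega Z=(\mathsf P-\mathsf P_0)Z$.*

If $\dot\Psi=\mathsf P\Psi$, then $\Psi'=Z^{-1}\Psi$ obeys $\dot\Psi'=Z^{-1}\mathsf P_0Z\Psi'$. For real solutions, meaning $\Psi_1=\bar\Psi_2$, the angle $\vartheta=2\arg\Psi'_2$ satisfies

$$\dot\vartheta=2\alpha+2\operatorname{Im}(\beta e^{-i\vartheta})+O\big(\|\mathsf P\|(|\alpha|+|\beta|)\big). \tag{11}$$

The same bound holds for the $\vartheta$-derivative of the error. Thus $\vartheta$ stays bounded if $|\alpha|<(1-C\|\mathsf P\|)|\beta|$. It drifts at a nonzero rate if $|\alpha|>(1+C\|\mathsf P\|)|\beta|$.

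**Proof of Theorem 2(a).** Fix a ray $0<\varepsilon<\varepsilon_0$, with $\varepsilon_0$ so small that (F2) applies. This choice does not depend on $k$. Fix $k$ and $X$, and let $\mathcal Z$ be the set of $\varepsilon$ for which $\mathcal C_k^X$ is empty. By Sturm comparison, the width of a cluster is continuous in $Q_X$ in the supremum norm. So $\mathcal Z$ is closed in $(0,\varepsilon_0)$.

Let $\varepsilon'\in\mathcal Z$, and let $I'$ be the unique current with rate $k\cdot f$. For $(I,\varepsilon)$ near $(I',\varepsilon')$, change variables in Eq. (3) by the matrix $\Phi$ from (F2). On the doubled torus the new coefficient matrix is

$$\big[a_X(I-I')+Q_X(\varepsilon)-Q_X(\varepsilon')\big]\begin{pmatrix}\Phi_{11}\Phi_{12}&\Phi_{12}^2\\-\Phi_{11}^2&-\Phi_{11}\Phi_{12}\end{pmatrix}.$$

A constant conjugation puts it in $su(1,1)$, and the lemma applies. The firing rate equals $k\cdot f$ exactly when $\vartheta$ has zero mean drift.

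The mean of the displayed matrix factor has determinant $\langle\Phi_{11}^2\rangle\langle\Phi_{12}^2\rangle-\langle\Phi_{11}\Phi_{12}\rangle^2$. This is positive because the two solutions are independent. Since $\det\mathsf P_0=\alpha^2-|\beta|^2$, there is $c>0$ with $|\partial_I\alpha|>(1+c)|\partial_I\beta|$ near $(I',\varepsilon')$. Shrink the neighborhood so that $C\|\mathsf P\|<\min(c,1)$, and solve $\alpha=0$ for an analytic function $I(\varepsilon)$.

If $\beta(I(\varepsilon),\varepsilon)\ne0$, Eq. (11) locks all currents near $I(\varepsilon)$, so the cluster is nonempty. If $\beta(I(\varepsilon),\varepsilon)=0$, then $I(\varepsilon)$ has rate $k\cdot f$ and every other nearby current drifts, so the cluster is empty.

Near each of its points, $\mathcal Z$ is thus the zero set of an analytic function. Its accumulation points form an open and closed subset of $(0,\varepsilon_0)$. By Eq. (9), $\mathcal Z$ omits all sufficiently small $\varepsilon$, so it is discrete. The union over $k$ and $X$ is countable. ∎

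## IV. Discussion

Near onset, the two clusters at $f_1$ and $f_2$ are typically the largest members of an infinite family shared by both regions. In the states of Theorem 2(a), the remaining active neurons occupy a nowhere dense set of currents. That set still has positive measure, by (F2).

The result is consistent with seeing only two clusters in a simulation. For small analytic inputs, gap widths decay exponentially in the label [17, Theorem B], which here gives $|\mathcal C_k^X|\le C\varepsilon e^{-c|k|}$. Together with Eq. (9), this shows that the two primary clusters have width of order $\varepsilon$, while all others together have width $o(\varepsilon)$.

Equation (10) accounts for the kind of correlation pattern reported in Ref. [4]. Partners can be strongly correlated with either sign, depending on their phase lag, while clusters with nonparallel labels decorrelate. Weakening the rhythm shrinks the clusters but leaves the correlation between partners generally nonzero. The theory also predicts neurons in both regions that fire exactly once per theta cycle, although neither critical mode is at theta frequency.

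Our theorems concern the infinite network at small amplitude, and they exclude exceptional parameters. We have not checked (H1)–(H3) at the numerical double Hopf points of Ref. [4], and we make no claim about its particular parameter values. Whether all clusters persist in strong CFC remains open.

## Appendix A: Construction of the CFC states

Fix a point of $\mathcal H$ near $p_*$ with Diophantine $\omega$, and keep $y$ fixed. We solve

$$F(U,\mu):=\Xi_\mu(\partial_\omega)U-N_\mu(U,U)=0$$

by a Newton scheme of the type used in Ref. [18]. Without a subscript, $\Xi$ refers to the double Hopf point. Let $\ell_j$ be the left null vector with $\ell_j\Xi'(i\omega_j)u_{e_j}=1$. Then $\ell_j\,\partial_\mu\Xi(i\omega_j)\,u_{e_j}=-\partial_\mu\lambda_j$.

### 1. Approximate solution

Expand $U$ in powers of $z_j=\varepsilon_je^{i\phi_j}$ and $\bar z_j$, starting with $\sum_jz_ju_{e_j}+c.c.$ Expand $\mu$ in powers of $\varepsilon_1^2,\varepsilon_2^2$.

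At each degree, a monomial with Fourier index $l\ne\pm e_j$ is determined by inverting $\Xi(il\cdot\omega)$. A monomial with index $e_j$ is $z_j$ times a monomial in $\varepsilon_1^2,\varepsilon_2^2$. Its solvability condition is met by the corresponding term of $\mu$, since $\partial_\mu\lambda:\mathbb R^4\to\mathbb C^2$ is invertible. At degree three this is the equation that defines the normal form coefficients, and it gives

$$\partial_\mu\lambda_j\,\mu^{(2)}=-\sum_mc_{jm}\varepsilon_m^2 .$$

Stopping at degree six gives $(U^0,\mu^0)$, whose error is a polynomial of order $\varepsilon^7$.

### 2. Linearized equation

Let $\mathcal L=\partial_UF$. For a vector function $v$ and a scalar function $\eta$,

$$\mathcal L(v\eta)=(\mathcal Lv)\eta+\mathcal J[v]\,\partial_\omega\eta, \tag{A1}$$

where

$$\mathcal J[v]\zeta=v\zeta+L_1v(\phi-\omega\tau)\,S\zeta,\qquad S\zeta=\int_0^\tau\zeta(\phi-\omega s)\,ds .$$

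For $\zeta_1,\zeta_2$ of mean zero and $\mu'\in\mathbb C^4$, define

$$\mathcal T(h,\zeta,\mu')=\mathcal Lh+\sum_j\mathcal J[\partial_{\phi_j}U]\zeta_j+\partial_\mu F\,\mu' .$$

We claim that at $(U^0,\mu^0)$ this operator has a right inverse of norm $O(\varepsilon^{-2})$ on $\mathcal A_\varrho$, uniformly for $1\le\varrho\le2$.

Write $h=h'+\sum_j\gamma_j\partial_{\varepsilon_j}U^0$, and measure the unknowns by

$$\|h'\|+\|\partial_\omega h'\|+\|\partial_\omega\gamma\|+\varepsilon^2\|\gamma\|+\varepsilon\|\zeta\|+\varepsilon|\mu'| . \tag{A2}$$

Differentiating the error gives $\mathcal L\partial_{\varepsilon_m}U^0=-\partial_\mu F\,\partial_{\varepsilon_m}\mu^0+O(\varepsilon^6)$. By Eq. (A1), $\mathcal T$ differs by $O(\varepsilon)$ in the norm (A2) from

$$\mathcal T_0=\Xi(\partial_\omega)h'+\sum_{j,\pm}e^{\pm i\phi_j}\Big\{\mathsf b_j^\pm(\partial_\omega\gamma_j\pm i\varepsilon_j\zeta_j)+\varepsilon_j\mathsf m_j^\pm\Big(\mu'-\sum_m\gamma_m\partial_{\varepsilon_m}\mu^{(2)}\Big)\Big\},$$

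where $\mathsf b_j^\pm=u_{\pm e_j}+e^{\mp i\omega_j\tau}L_1u_{\pm e_j}S$ and $\mathsf m_j^\pm=\partial_\mu\Xi(\pm i\omega_j)u_{\pm e_j}$.

To solve $\mathcal T_0=v$, choose $\delta$ so small that the four windows $\pm\omega_j+[-\delta,\delta]$ are disjoint. Let $\gamma$ and $\zeta$ contain only modes $l\ne0$ with $|l\cdot\omega|\le\delta$. Write $\ell_j^+=\ell_j$ and $\ell_j^-=\bar\ell_j$, and similarly $c^\pm$. We require $\ell_j^\pm$ to annihilate the coefficient of $v-\sum_{j,\pm}(\cdots)$ at every index $l\pm e_j$ in the windows.

For $l=0$ this determines $\mu'$, with $\varepsilon|\mu'|\le C\|v\|$. For the other $l$, the multiplier of $S$ is $\tau+O(\delta)$, so $\ell_j^\pm\mathsf b_j^\pm=1+O(\delta)$. The conditions become

$$(1+O(\delta))\big(i(l\cdot\omega)\hat\gamma_j\pm i\varepsilon_j\hat\zeta_j\big)-2\sum_mc_{jm}^\pm\varepsilon_j\varepsilon_m\hat\gamma_m=\ell_j^\pm\hat v(l\pm e_j).$$

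Divide by the first factor and average over the two signs. This leaves a system for $\hat\gamma$ with matrix $il\cdot\omega-H+O(\delta\varepsilon^2)$, where $H_{jm}=2\varepsilon_jM_{jm}\varepsilon_m$. By (H2), $\varepsilon^{-2}H$ lies in a compact set of matrices with negative trace and positive determinant. Hence

$$\|(il\cdot\omega-H)^{-1}\|\le C/(|l\cdot\omega|+\varepsilon^2).$$

For small fixed $\delta$ we obtain $\hat\gamma$, and then $\hat\zeta$, with

$$(|l\cdot\omega|+\varepsilon^2)|\hat\gamma(l)|+\varepsilon|\hat\zeta(l)|\le C\sum_{j,\pm}|\hat v(l\pm e_j)| .$$

It remains to find $h'$. Outside the windows, $\Xi(s)^{-1}=O(1/(1+|s|))$ on the imaginary axis. Inside them, the remainder is annihilated by $\ell_j^\pm$, so we apply the bounded matrix $\Xi(s)^{-1}-u_{\pm e_j}\ell_j^\pm/(s\mp i\omega_j)$.

Thus $\mathcal T_0$ has a right inverse bounded in the norm (A2), and a Neumann series proves the claim. A second Neumann series extends the claim to all $(U,\mu)$ with

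$$\|U-U^0\|+\|\partial_\phi(U-U^0)\|+|\mu-\mu^0|\le\varepsilon^3 . \tag{A3}$$

### 3. Iteration

Given $(U,\mu)$ with error $e=\|F\|_\varrho$, solve $\mathcal T(h,\zeta,\mu')=-F$ and put $\eta_j=\partial_\omega^{-1}\zeta_j$. Replace $U$ by $U+h+\sum_j\eta_j\partial_{\phi_j}U$, and $\mu$ by $\mu+\mu'$.

Since $\mathcal L\partial_{\phi_j}U=\partial_{\phi_j}F$, Eq. (A1) shows that the new error is $\sum_j\eta_j\partial_{\phi_j}F$ plus terms quadratic in the increments. In $\mathcal A_{\varrho-d}$, the increments and their first derivatives are $O(d^{-3}\varepsilon^{-2}e)$. The new error is $O(d^{-4}\varepsilon^{-4}e^2)$.

Start from $\varrho=2$ and $e=O(\varepsilon^7)$, and take $d=\frac12,\frac14,\dots$ The iteration converges in $\mathcal A_1$ with total displacement $O(\varepsilon^5)$, so (A3) holds throughout. This proves Eq. (8).

Every step is holomorphic in the amplitudes and is real for real amplitudes. All estimates hold for complex amplitudes within distance $c\varepsilon$ of the real ones, for small $c$. The limit is therefore analytic, and Eq. (8) may be differentiated. ∎

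## Appendix B: Derivation of the cluster formulas

### 1. Proof of the lemma

Given $Z$ near 1 and a constant $\mathsf P_0$, put $\mathsf E=Z^{-1}(\partial_\omega Z-(\mathsf P-\mathsf P_0)Z)$. Choose the constant $\mathsf m$ for which $\mathsf E+Z^{-1}\mathsf mZ$ has mean zero, and put $\mathsf Y=-\partial_\omega^{-1}(\mathsf E+Z^{-1}\mathsf mZ)$.

The pair $(Ze^{\mathsf Y},\mathsf P_0+\mathsf m)$ has error $O(d^{-2}\|\mathsf E\|^2)$ after a loss $d$ of strip width. Starting from $(1,0)$, the iteration converges, and its first $\mathsf m$ is $\langle\mathsf P\rangle$. Each step is holomorphic in $\mathsf P$ and preserves the real form. ∎

### 2. Orders of the Fourier coefficients

The following counting is familiar for periodic Hill equations [19]. Constants may now depend on $k$, and we shrink the strip finitely many times.

Let $F_{\ge n}$ be the part of a function $F$ with modes $|l|\ge n$. Splitting $F'$ according to $|l|$ gives

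$$\|(FF')_{\ge n+1}\|\le\|F\|\,\|F'_{\ge n}\|+\sum_{m=0}^{n-1}\|F_{\ge n+1-m}\|\,\|F'_{\ge m}\| . \tag{B1}$$

Suppose both tails are $O(\varepsilon^n)$ for $n\le|l|+1$. The same splitting then shows that, up to $O(\varepsilon^{|l|+1})$, only products of modes $m$ and $l-m$ with $|m|+|l-m|=|l|$ contribute to $\widehat{FF'}(l)$.

For $|l|\ge2$, the coefficient $\hat U(l)$ is $\Xi(il\cdot\omega)^{-1}=O(|l|^2)$ times the coefficient of $(\Xi-\Xi_\mu)U+N_\mu(U,U)$. Since $\|U\|=O(\varepsilon)$ and $\Xi-\Xi_\mu=O(\varepsilon^2)$, induction with Eq. (B1) gives $U_{\ge n}=O(\varepsilon^n)$. A second induction gives $\hat U(l)=\varepsilon^{[l]}u_l+O(\varepsilon^{|l|+1})$. By Eq. (5),

$$(q_X)_{\ge n}=O(\varepsilon^n),\qquad \hat q_X(l)=\varepsilon^{[l]}q_l^X+O(\varepsilon^{|l|+1})\quad(l\ne0). \tag{B2}$$

### 3. The locking strength

Put $\xi=k\cdot\omega$, $\chi=k\cdot\phi$ and $W=a_XI+Q_X-\xi^2/4$. Write

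$$\psi=\Psi_1e^{-i\chi/2}+\Psi_2e^{i\chi/2},\qquad \dot\psi=\tfrac{i\xi}2\big(\Psi_2e^{i\chi/2}-\Psi_1e^{-i\chi/2}\big).$$

Equation (3) becomes $\dot\Psi=\mathsf P\Psi$ with

$$\mathsf P=\frac{iW}{\xi}\begin{pmatrix}-1&-e^{i\chi}\\e^{-i\chi}&1\end{pmatrix}.$$

For $\|W\|=O(\varepsilon)$ the lemma gives

$$\alpha=\langle W\rangle/\xi+O(\varepsilon^2),\qquad\partial_I\alpha=a_X/\xi+O(\varepsilon),\qquad\partial_I\beta=O(\varepsilon). \tag{B3}$$

Let $I_c$ be the current with $\alpha=0$. There, take $\Psi=Z\langle Z\rangle^{-1}(1,0)^T$, which has mean $(1,0)^T$ and differs from its mean by $O(\varepsilon)$. With $F=\Psi_1+e^{i\chi}\Psi_2$ it satisfies

$$\partial_\omega\Psi_1=-\frac i\xi WF-\bar\beta\Psi_2,\qquad \partial_\omega\Psi_2=\frac i\xi e^{-i\chi}WF-\beta\Psi_1 .$$

The mean of the second equation gives $\beta=(i/\xi)\widehat{WF}(k)$. Up to a function of norm $O(\varepsilon|\beta|)$, the other modes give

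$$\hat F(l)=\frac{\widehat{WF}(l)}{(l\cdot\omega)\big((l-k)\cdot\omega\big)}\quad(l\ne0,k),\qquad \hat F(k)=-\frac{\widehat{WF}(k)}{\xi^2}. \tag{B4}$$

By Eqs. (B1), (B2) and (B4), induction gives $F_{\ge n}=O(\varepsilon^n+\varepsilon|\beta|)$, and the same bound for $(WF)_{\ge n}$. Taking $n=|k|$ shows that $\beta=O(\varepsilon^{|k|})$. The error in Eq. (B4) is therefore $O(\varepsilon^{|k|+1})$. Starting from $\hat F(0)=1+O(\varepsilon)$ and iterating Eq. (B4) over $l\prec k$ produces the chains of Eq. (7). Thus

$$\beta=\frac i\xi\,\varepsilon^{[k]}\Gamma_k^X+O(\varepsilon^{|k|+1}).$$

### 4. Width and firing phase

Put $I=I_c+x\,\varepsilon^{[k]}|\Gamma_k^X|/a_X$ with $|x|\le2$. By Eq. (B3), Eq. (11) becomes

$$\dot\vartheta=2|\beta|\big[x+\cos(\vartheta-\arg\Gamma_k^X)+O(\varepsilon)\big].$$

The neuron locks for $|x|<1-C\varepsilon$ and drifts for $|x|>1+C\varepsilon$. Since $\nu_X$ is monotone, this proves Eq. (9).

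For fixed $|x|<1$, the flow is uniformly expanding near the unstable zero, so at most one solution remains there. All others end within $O(\varepsilon)$ of $\arg\Gamma_k^X+\pi-\arccos x$. Spikes occur when the increasing angle $\chi+2\arg\Psi_2=\chi+\vartheta+O(\varepsilon)$ crosses $\pi$ modulo $2\pi$. This proves part (c). ∎

## Appendix C: Proof of Theorem 1

Near $p_*$, Eq. (4) has an attracting four-dimensional center manifold that contains all solutions that stay small for all time. It has any prescribed finite smoothness in the state and the parameters [20]. The delay is included by rescaling time. On this manifold the normal form holds up to $O(|z|^4)$.

For $p\in\mathcal W_\delta$, put $\varsigma=|\lambda'|^{1/2}$ and $z_j=\varsigma R_je^{i\theta_j}$. Then

$$\dot R_j=\varsigma^2R_j\Big(\lambda_j'/\varsigma^2+\sum_mM_{jm}R_m^2\Big)+O(\varsigma^3),\qquad\dot\theta=\lambda''+O(\varsigma^2).$$

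The errors are uniform, together with their first derivatives in $(R,\theta,\lambda'')$. The leading radial field has a positive zero $R^*(p)$ with Jacobian $\varsigma^2H^*$, where $H^*$ is uniformly stable.

Fix a small $\eta>0$ and let $\delta\le\eta^2$. Let $\mathcal G$ consist of those $p\in\mathcal W_\delta$ that have a CFC state in $\mathcal A_1$, with all its clusters, on a torus

$$R=R^*(p)+h_1(\theta),\qquad\phi=\theta+h_2(\theta),\qquad\|h_1\|_{C^1},\|h_2\|_{C^1}\le\eta .$$

Take $p\in\mathcal G$, and let $p'$ differ from it only in $\lambda''$, by a vector $d$ with $|d|\le\eta$. Put $n=R-R^*(p)-h_1(\theta)$. Subtracting the invariance equations at $p$ shows that solutions at $p'$ obey

$$\dot n=\varsigma^2\big(H^*+O(\eta+|n|)\big)n+O(\eta|d|),\qquad\dot\phi=\omega+d+O(\eta|d|+\varsigma^2|n|).$$

For $d=0$, this shows that the torus is attracting and is the only one of this form. Hence $\omega$ is a function on $\mathcal G$.

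If also $p'\in\mathcal G$, then $n=O(\eta)$ on its torus for all time, and the first equation gives $\varsigma^2|n|=O(\eta|d|)$. Averaging the second equation gives

$$|\omega(p')-\omega(p)|\le(1+C\eta)|d| .$$

Let $\mathcal G'$ be the image of $\mathcal G$ under $(\lambda',\lambda'',y)\mapsto(\lambda',\omega,y)$. Both sets are projections of Borel sets, so they are measurable. Applying the last bound on slices of fixed $(\lambda',y)$ gives $|\mathcal G'|\le(1+C\eta)^2|\mathcal G|$.

Now fix a typical $(\omega,y)\in\mathcal B$. By Eq. (8), the map $(\varepsilon_1^2,\varepsilon_2^2)\mapsto\lambda'$ is $C^1$-close to $-M$. On a suitable sector it covers all small $\lambda'\in\mathcal K$, and it sends null sets to null sets. On the corresponding tori, $z_j=\varepsilon_je^{i\phi_j}+O(\varepsilon^2)$ in $C^1$. By Theorem 2(a), once $\delta$ is small enough for this $(\omega,y)$, the slice of $\mathcal G'$ contains almost every $\lambda'\in\mathcal K$ with $|\lambda'|<\delta$.

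Fatou's lemma now gives

$$\liminf_{\delta\to0}|\mathcal G|/|\mathcal W_\delta|\ge(1+C\eta)^{-2}.$$

Since $\eta$ is arbitrary, the exceptional fraction tends to zero. This conclusion is unchanged by the smooth change of coordinates to the original parameters. ∎

## Appendix D: Networks satisfying the assumptions

Consider one inhibitory population with only a small self-weight $K>0$. Choose $b$ so that $\kappa<-\sigma$, which makes $\operatorname{Im}h(i\omega)>0$ for $\omega>0$. The choice

$$A=K\operatorname{Im}h(i\omega)/\omega>0,\qquad B=\omega^2+K\operatorname{Re}h(i\omega)$$

gives roots $\pm i\omega$ and a third root near $-\sigma$.

Put $\Omega=w+i\pi r$ and $z=(\Omega-\Omega^0)/(\Omega+\Omega^0)$. Then

$$\dot z=2\Omega^0z+\frac{(1-z)^2}{2\Omega^0}\,q,\qquad 2\Omega^0=i\omega+O(K).$$

We have $\tilde r=\sum_{n\ge1}(z^n+\bar z^n)+O(K)$. The Taylor series of $q$ on the center manifold is therefore $\frac K2\sum_n(h(in\omega)z^n+c.c.)+O(K^2)$. The quadratic terms are $O(K)$, so they change the cubic normal form coefficient by $O(K^2)$. The real part of that coefficient is

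$$-K\operatorname{Im}h(i\omega)/2\omega+O(K^2)<0 .$$

Tune $I_1$ and $I_2$ in this way to $\omega_1$ and $\omega_2$. Give the excitatory populations $A>0$, $B>A^2/4$ and $\kappa_{XX}\neq-\sigma_X$. Give the ten other weights a common value $\delta$. At $\delta=0$, (H1) and (H2) hold with $M$ diagonal. They persist for small $\delta>0$ after retuning $A$ and $B$ in $I_1$ and $I_2$.

At a simple root, the minor in (H3) is nonzero exactly when both null vectors of $D$ have a nonzero $X$ component. For mode 1, the leading terms in $\delta$ of the right null vector come from the unique shortest paths $I_1\to E_1$ and $I_1\to E_1\to E_2$. Those of the left null vector come from $E_1\to I_1$ and $E_2\to I_1$. None vanishes, because every $h_{XY}(i\omega_1)$ is nonzero. Mode 2 is symmetric, so (H3) holds. ∎
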